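# Sharp Finite-Horizon Bounds and Exact Convergence Rates for Stochastic Minimum-Energy Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The open-loop stochastic minimum-energy control (SMEC) problem seeks the cheapest input that keeps the normalized mean terminal error of a noisy linear system within a tolerance. Sharma and Katewa identified the limit of its optimal cost as the horizon $T$ grows. We make their theorem quantitative for discrete-time systems with zero-mean initial state and positive definite noise covariance, assuming neither stability nor controllability. We bound the horizon-$T$ cost from both sides in terms of the limiting cost. The constant in the upper bound is best possible for every invertible system matrix and every $T$, and is at most $\pi^2n^2/(4T)$ in dimension $n$. The lower bound perturbs the tolerance by an exponentially small amount, at an optimal worst-case rate that does not depend on the system matrix. Finally, when the limit problem is strictly feasible and has positive cost, we show that convergence is either exponentially fast or of exact order $T^{-(2j+1)}$, and we compute $j$ and the leading constant.

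## I. Introduction

Minimum-energy control measures the effort needed to move a system to a target in a given time. More time usually means less effort, so one wants to know the long-run cost and the horizon needed to approach it. Sharma and Katewa [1] formulated the open-loop problem for stochastic linear systems as a quadratically constrained quadratic program (QCQP). Their Theorem 2, restated in [2], shows that the optimal cost converges to a value determined by the stable modes. It gives no rate, and it omits the critical tolerance at which the limit becomes zero.

Prior works have studied deterministic versions of this question. Priola and Zabczyk [3] characterize systems that can be steered to zero with vanishing energy. Belabbas and Chen [4] find the limit of the inverse Gramian of a controllable continuous-time system and identify the $1/T$ scale of its marginal modes. Exponential rates for Riccati iterations are also available, for example in [5]. These rates involve system-dependent constants. In contrast, we seek bounds that remain valid when eigenvalues merge, approach the unit circle, or cross it. One of our tools is a polynomial construction from Turán's power sum theory, due to Halász and used by Kós and Denisov (see [6], [7]).

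This paper makes three contributions. First, we prove two-sided bounds at every horizon, with error parameters bounded independently of the system matrices (Theorem 1). They imply the limit theorem of [1] and extend it to the critical tolerance. Second, we show that the constant in the upper bound is optimal for each invertible system matrix, and that the worst-case exponential rate in the lower bound is optimal (Proposition 1). Third, for a fixed system and tolerances above the feasibility threshold up to the critical one, we find the leading term of the error whenever it is not exponentially small (Theorem 2).

*Notation:* $A^\top$ is the transpose, $A^*$ the conjugate transpose, and $A^T$ the $T$-th power of $A$. The Euclidean norm is $|\cdot|$. For a polynomial $p(z)=\sum p_kz^k$, we write $\|p\|_2^2=\sum|p_k|^2$. An infeasible problem has value $+\infty$.

## II. Problem Formulation

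Consider the system
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(t)\in\mathbb R^n,\ u(t)\in\mathbb R^m .$$
The vectors $x(0),w(0),w(1),\dots$ are independent and have zero mean. The initial covariance is $\Sigma_0\succeq0$ and the noise covariance is $\Sigma\succ0$. For a weight $Q_0\succ0$, let $Q_T=I_T\otimes Q_0$, $C_T=[B\ \ AB\ \cdots\ A^{T-1}B]$, and
$$\Sigma_T=A^T\Sigma_0(A^T)^\top+\sum_{k<T}A^k\Sigma(A^k)^\top .$$
Given a target $x_f$ and a tolerance $\gamma\ge0$, the SMEC problem is
$$J_T(\gamma)=\min_u\big\{u^\top Q_Tu:\ (C_Tu-x_f)^\top\Sigma_T^{-1}(C_Tu-x_f)\le\gamma\big\}.\tag{1}$$
As shown in [1], this covers second-moment, Mahalanobis and Gaussian chance constraints on the normalized error. A superscript $\circ$, as in $J_T^\circ$, means that $\Sigma_0$ is replaced by $0$.

### A. The Limit Problem

Problem (1) is invariant under changes of state coordinates. We may therefore assume $A=\operatorname{diag}(A_s,A_o,A_u)$, where the blocks have eigenvalues inside, on and outside the unit circle. Blocks may be empty. Partition $x_f=(x_s,x_o,x_u)$ and all matrices accordingly, and set
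$$W_c=\sum_{k\ge0}A_s^kB_sQ_0^{-1}B_s^\top(A_s^k)^\top,\qquad W_w=\sum_{k\ge0}A_s^k\Sigma_{ss}(A_s^k)^\top .$$
The limit problem is
$$J_\infty(\gamma)=\min_v\big\{|v|^2:\ (W_c^{1/2}v-x_s)^\top W_w^{-1}(W_c^{1/2}v-x_s)\le\gamma\big\}.$$
Let $\underline\gamma_\infty$ be the minimum of its constraint function, and let $\gamma_\infty=x_s^\top W_w^{-1}x_s$. Then $J_\infty(\gamma)$ is finite exactly when $\gamma\ge\underline\gamma_\infty$, and zero exactly when $\gamma\ge\gamma_\infty$. For $\underline\gamma_\infty<\gamma<\gamma_\infty$, it is the limit given in [1, Theorem 2].

### B. Dual Formulation

For $\nu\ge0$, define $R_\nu=\Sigma+\nu BQ_0^{-1}B^\top$ and
$$S_T(\nu)=A^T\Sigma_0(A^T)^\top+\sum_{k<T}A^kR_\nu(A^k)^\top,\qquad \psi_T(\nu)=x_f^\top S_T(\nu)^{-1}x_f,$$
$$S_\infty(\nu)=W_w+\nu W_c,\qquad \psi_\infty(\nu)=x_s^\top S_\infty(\nu)^{-1}x_s .$$
The next lemma is the dual form of [1, Theorem 1]. We include its proof to cover the boundary cases.

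**Lemma 1** (*Duality*). For $1\le T\le\infty$ and $\gamma\ge0$, the function $F_T(\nu)=\nu(\psi_T(\nu)-\gamma)$ is concave, and $J_T(\gamma)=\sup_{\nu\ge0}F_T(\nu)$. If $\underline\gamma_\infty<\gamma\le\gamma_\infty$, then $F_\infty''<0$ and $F_\infty'$ has a unique zero $\nu_\infty\ge0$. In that case, $\nu_\infty=0$ exactly when $\gamma=\gamma_\infty$.

*Proof.* Normalize the weights and take a singular value decomposition. The problem becomes that of minimizing $\sum v_i^2$ subject to $\sum(\sqrt{g_i}\,v_i-\tilde x_i)^2\le\gamma$, where $g_i\ge0$ and $\psi_T(\nu)=\sum\tilde x_i^2/(1+\nu g_i)$.

The minimum of the Lagrangian is $F_T(\nu)$. At its minimizer, the constraint function equals
$$f(\nu)=\sum_i\frac{\tilde x_i^2}{(1+\nu g_i)^2}=F_T'(\nu)+\gamma .$$
Either $f$ is constant or $f'<0$ everywhere. If $f(\infty)<\gamma<f(0)$, the root of $f(\nu)=\gamma$ gives a feasible point of cost $F_T(\nu)$, so the primal and dual values agree.

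In the remaining cases, both values are $0$ if $\gamma\ge f(0)$, are $+\infty$ if $\gamma<f(\infty)$, and are $\sum_{g_i>0}\tilde x_i^2/g_i$ if $\gamma=f(\infty)$. For $T=\infty$, we have $f(0)=\gamma_\infty$ and $f(\infty)=\underline\gamma_\infty$. ∎

## III. Bounds and Rates for Stochastic Minimum-Energy Control

We begin with the constant that governs the upper bound. Let $\prod_{i=1}^d(z-\lambda_i)$ be the minimal polynomial of $A$. Define $\chi=\chi_1\chi_2$, where
$$\chi_1(z)=\prod_{|\lambda_i|<1}(1-\lambda_iz),\qquad \chi_2(z)=\prod_{|\lambda_i|\ge1}(1-z/\lambda_i),$$
and set
$$\eta_T(A)=\min\big\{\|1-\chi q\|_2^2:\ q\in\mathbb R[z],\ \deg q<T-d\big\}.$$
The choice $q=0$ is always allowed, so $0\le\eta_T(A)\le1$. This number is the error of the classical least-squares polynomial inverse of $\chi$, and it depends only on $T$ and the minimal polynomial.

**Lemma 2** (*Inverse Gramian Bound*). Let $R\succ0$, and define
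$$H_T=\sum_{k<T}A^kR(A^k)^\top,\qquad H_\infty=\sum_{k\ge0}A_s^kR_{ss}(A_s^k)^\top .$$
For every $x\in\mathbb R^n$ with stable block $x_s$, and every $T\ge1$,
$$0\le x^\top H_T^{-1}x-x_s^\top H_\infty^{-1}x_s\le\eta_T(A)\big(x^\top R^{-1}x-x_s^\top H_\infty^{-1}x_s\big).\tag{2}$$
Further,
$$\eta_T(A)\le\frac{\pi^2d^2}{4T}.\tag{3}$$

*Proof.* The left inequality in (2) follows from $x^\top H_T^{-1}x\ge x_s^\top[(H_T)_{ss}]^{-1}x_s$ and $(H_T)_{ss}\preceq H_\infty$.

For the right inequality, write $\langle a,b\rangle=a^\top R^{-1}b$. For a vector polynomial $v(z)=\sum v_kz^k$, let $\mathcal E(v)=\sum A^kv_k$. By least squares,
$$x^\top H_T^{-1}x=\min\Big\{\sum_k\langle v_k,v_k\rangle:\ \deg v<T,\ \mathcal E(v)=x\Big\}.\tag{4}$$
We construct a feasible $v$. Put $\zeta=(H_\infty^{-1}x_s,0,0)$, $g_k=R(A^k)^\top\zeta$, and
$$\delta=\langle x,x\rangle-\zeta^\top x,\qquad h(z)=\sum_kh_kz^k=x-\sum_{k\ge0}g_kz^k .$$
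The $g_k$ decay geometrically. For every $l\ge0$,
$$\sum_k\langle g_{k+l},g_k\rangle=\zeta_s^\top A_s^lH_\infty\zeta_s=\zeta_s^\top A_s^lx_s=\langle x,g_l\rangle .$$
Consequently,
$$\sum_k\langle h_k,h_{k+l}\rangle=0\quad(l\ge1),\qquad \sum_k\langle h_k,h_k\rangle=\langle x,h_0\rangle=\delta .\tag{5}$$
Thus the shifts of $h$ are orthogonal, which is a form of the classical all-pass property of minimum-energy control.

Let $q$ attain $\eta_T(A)$, and set $p=\chi q$ and $v=x-ph$.

*Degree.* Let $d_s$ be the number of roots with $|\lambda_i|<1$. For $k\ge d_s$, the coefficient of $z^k$ in $\chi_1(z)\sum_lA_s^lz^l$ is
$$A_s^{k-d_s}\prod_{|\lambda_i|<1}(A_s-\lambda_iI)=0 .$$
Hence $\chi_1h$ is a polynomial of degree at most $d_s$, and $\deg v<T$.

*Constraint.* We have $\mathcal E(ph)=\chi_2(A)\,\mathcal E(q\chi_1h)$. Its $o$ and $u$ blocks vanish because $\chi_2$ annihilates $A_o$ and $A_u$. Its stable block is
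$$p(A_s)\sum_kA_s^k(h_k)_s=p(A_s)(x_s-H_\infty\zeta_s)=0 .$$
Therefore $\mathcal E(v)=x$.

*Cost.* By (5), the cost of $v$ in (4) is
$$\langle x,x\rangle-2p(0)\delta+\delta\|p\|_2^2=\zeta^\top x+\delta\|1-p\|_2^2 .$$
This proves (2).

For (3), we use Halász's product construction with the factors employed by Denisov [7]; see also [6]. The case $T\le d$ is trivial, so let $L=\lceil T/d\rceil\ge2$. Lachance, Saff and Varga [8] proved that there is a polynomial $\Phi$ of degree at most $L-1$ with
$$\Phi(0)=1,\qquad\Phi(1)=0,\qquad\max_{|z|\le1}|\Phi(z)|=\sec^L\frac{\pi}{2L}.$$
Taking real parts of the coefficients does not increase the maximum, so we may take $\Phi$ real.

Write $\chi=\prod_{i=1}^d(1-a_iz)$ with $|a_i|\le1$. Then $\tilde p(z)=\prod_i\Phi(a_iz)$ has the form $\chi q$, with $q$ real and $\deg q\le d(L-2)<T-d$. Testing with $\tilde p/\|\tilde p\|_2^2$ gives
$$\eta_T(A)\le1-\|\tilde p\|_2^{-2}\le1-\cos^{2Ld}\frac{\pi}{2L}\le Ld\sin^2\frac{\pi}{2L}\le\frac{\pi^2d^2}{4T}.\qquad∎$$

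When $A$ has no stable modes, the combination of (2) and (3) is essentially a discrete form of the endpoint inequality for exponential sums in [6], [7]. The series $h$ is what allows an arbitrary spectrum and a nonzero limit. We now state the main result.

**Theorem 1** (*Finite-Horizon Bounds*). For every system of Section II and every $T\ge1$, the following hold.

(a) Let $c\ge1$ satisfy $\Sigma_0\preceq c\Sigma$, and put $\theta_T=(1-1/c)^{(T+1)/n}$. Then, for all $\gamma\ge0$,
$$J_T(\gamma)\ge J_\infty\Big(\frac{\gamma}{1-\theta_T}\Big).$$

(b) Let $1\le\tau\le T$ and $\eta=\eta_{\lfloor T/\tau\rfloor}(A^\tau)$, so that $\eta\le\pi^2n^2/(4\lfloor T/\tau\rfloor)$. If $J_\infty(\gamma')$ and $J_\tau^\circ(\gamma'')$ are finite, then
$$J_T\big((1-\eta)\gamma'+\eta\gamma''\big)\le(1-\eta)J_\infty(\gamma')+\eta J_\tau^\circ(\gamma'').$$
In particular, whenever $J_1^\circ(\gamma)$ is finite,
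$$J_T(\gamma)-J_\infty(\gamma)\le\eta_T(A)\big[J_1^\circ(\gamma)-J_\infty(\gamma)\big].\tag{6}$$

*Proof.* (a) Let $n_s$ be the size of $A_s$. The claim is trivial if $n_s=0$. Otherwise, choose the stable coordinates so that $W_w=I$. Then $\Sigma_{ss}=I-A_sA_s^\top$ and $\|A_s\|\le1$. Define
$$P_t=A_s^t(A_s^t)^\top,\qquad E_t=(c-1)P_t-cP_{t+1}.$$
We have $P_{t+1}\preceq P_t$, $E_{t+1}=A_sE_tA_s^\top$, and
$$(\Sigma_T)_{ss}\preceq I-P_T+c(P_T-P_{T+1})=I+E_T .$$

Suppose that $\varepsilon=\lambda_{\max}(E_T)$ is positive. Since $\|A_s\|\le1$, for each $t\le T$ there is a unit vector $v$ with $v^\top E_tv\ge\varepsilon$. Equivalently,
$$v^\top(\varepsilon I+P_{t+1})v\le(1-1/c)\,v^\top(\varepsilon I+P_t)v .$$
The eigenvalues of $(\varepsilon I+P_t)^{-1}(\varepsilon I+P_{t+1})$ lie in $(0,1]$, and the smallest is thus at most $1-1/c$. The determinant of this matrix is therefore at most $1-1/c$. Multiplying over $t=0,\dots,T$ yields
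$$\varepsilon^{n_s}\le\det(\varepsilon I+P_{T+1})\le(1-1/c)^{T+1}(1+\varepsilon)^{n_s}.$$
Hence $\varepsilon/(1+\varepsilon)\le\theta_T$, that is, $1+\varepsilon\le\beta$ with $\beta=(1-\theta_T)^{-1}$.

It follows that $(\Sigma_T)_{ss}\preceq\beta W_w$, and this is also true if $\varepsilon\le0$. Thus $(S_T(\nu))_{ss}\preceq\beta W_w+\nu W_c$, and so $\psi_T(\nu)\ge\beta^{-1}\psi_\infty(\nu/\beta)$. Lemma 1 gives $J_T(\gamma)\ge J_\infty(\beta\gamma)$.

(b) Apply Lemma 2 to $A^\tau$, with $R=S_\tau^\circ(\nu)$ and horizon $L=\lfloor T/\tau\rfloor$. Then $H_L=S_{L\tau}^\circ(\nu)\preceq S_T(\nu)$ and $H_\infty=S_\infty(\nu)$. Hence
$$\psi_T(\nu)\le(1-\eta)\psi_\infty(\nu)+\eta\,\psi_\tau^\circ(\nu)\qquad(\nu\ge0).$$
Subtract $(1-\eta)\gamma'+\eta\gamma''$, multiply by $\nu$, and take the supremum. Since $\eta$ does not depend on $\nu$, Lemma 1 gives the result.

For (6), take $\tau=1$ and $\gamma'=\gamma''=\gamma$. Here $J_\infty(\gamma)\le J_1^\circ(\gamma)<\infty$ by (a) with $c=1$. ∎

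The choice $\tau=n$ covers controllable underactuated systems, including the deterministic problem $\gamma=0$. Allowing $\gamma'\ne\gamma''$ removes the need for short-horizon feasibility altogether, as we show next.

**Corollary 1** (*Uniform Convergence Bound*). Let $\epsilon_T=\dfrac{\pi^2n^2}{4T}\,x_f^\top\Sigma^{-1}x_f$. For $\gamma\ge\epsilon_T$,
$$J_\infty\Big(\frac\gamma{1-\theta_T}\Big)\le J_T(\gamma)\le J_\infty(\gamma-\epsilon_T).$$
In particular, $J_T(\gamma)=0$ once $\epsilon_T\le\gamma-\gamma_\infty$. If $0\le\gamma<\underline\gamma_\infty$, Problem (1) is infeasible once $\theta_T<1-\gamma/\underline\gamma_\infty$. Moreover, $J_T(\gamma)\to J_\infty(\gamma)$ for every $\gamma\ne\underline\gamma_\infty$.

*Proof.* For the upper bound, we may assume its right side is finite. Use Theorem 1(b) with $\tau=1$, $\gamma'=\gamma-\epsilon_T$ and $\gamma''=x_f^\top\Sigma^{-1}x_f$. Then $J_1^\circ(\gamma'')=0$ and $(1-\eta)\gamma'+\eta\gamma''\le\gamma$, and $J_T$ is nonincreasing in the tolerance.

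The lower bound and the infeasibility statement follow from Theorem 1(a). Convergence for $\gamma>\underline\gamma_\infty$ follows because $J_\infty$ is finite and convex, hence continuous, on that half-line. ∎

Neither $\epsilon_T$ nor $\theta_T$ depends on $A$, $B$ or $Q_0$. Section IV shows that convergence can fail at $\gamma=\underline\gamma_\infty$.

### A. Tightness of the Bounds

**Proposition 1** (*Tightness*).

(i) Fix an invertible $A$ and any $\Sigma\succ0$, $\Sigma_0\succeq0$, $T\ge1$ and $\gamma\ge0$. If $\eta_T(A)$ is replaced by any $\eta'\in[0,\eta_T(A))$, then (6) fails for some $B,Q_0,x_f$.

(ii) If $A$ is an $n\times n$ Jordan block with eigenvalue $1$, then $T\eta_T(A)\to n^2$. Thus (3) is optimal up to the factor $\pi^2/4$.

(iii) Let $n,T\ge1$, $c>1$, $k=\lfloor T/n\rfloor$ and $g=\frac{c-1}{3(k+1)}(1-1/c)^k$. There is an $n$-dimensional problem with $\Sigma_0=c\Sigma$ and $J_T(\gamma)=0<J_\infty((1+g)\gamma)$. Thus the base $(1-1/c)^{1/n}$ in $\theta_T$ cannot be decreased.

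*Proof.* (i) Let $\mu(z)=\prod_{i=1}^d(1-z/\lambda_i)$ and $\delta_0=\prod_{|\lambda_i|<1}|\lambda_i|^2>0$. On the unit circle, $|\mu|^2=|\chi|^2/\delta_0$. By the rational canonical form, there is $b\in\mathbb R^n$ such that $p(A)b=0$ exactly when $\mu$ divides $p$.

A scalar polynomial $v$ of degree less than $L$ therefore satisfies $v(A)b=b$ exactly when $v=1-\delta_0\mu q$ with $\deg q<L-d$. For such $v$,
$$\|v\|_2^2=1-2\delta_0q(0)+\delta_0\|\chi q\|_2^2=1-\delta_0+\delta_0\|1-\chi q\|_2^2 .$$
The least energy with which the single-input pair $(A,b)$ reaches $b$ in $L$ steps is thus $K_L=1-\delta_0+\delta_0\eta_L(A)$.

Take $R=bb^\top+\varepsilon I$ in Lemma 2. As $\varepsilon\downarrow0$, the value $b^\top H_L^{-1}b$ increases to $K_L$. By (2) and (3), $b_s^\top H_\infty^{-1}b_s\le\inf_LK_L=1-\delta_0$. Also $b^\top R^{-1}b\le1$. Hence, for small $\varepsilon$,
$$b^\top H_T^{-1}b>1-\delta_0+\delta_0\eta'\ge(1-\eta')\,b_s^\top H_\infty^{-1}b_s+\eta'\,b^\top R^{-1}b .$$
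With $B=I$, $Q_0=R^{-1}$ and $x_f=b$, these three quadratic forms are $J_T(0)$, $J_\infty(0)$ and $J_1^\circ(0)$.

By Lemma 1, all three costs are right-continuous at $0$, so the strict inequality persists for small $\gamma>0$. Replacing $(x_f,\gamma)$ by $(tx_f,t^2\gamma)$ multiplies each cost by $t^2$, which covers every $\gamma>0$.

(ii) Here $\chi=(1-z)^n$. For $T\geq n$, the orthogonal complement in $\mathbb R^T$ of the coefficient vectors of the polynomials $\chi q$ consists of the polynomial sequences of degree less than $n$. Therefore
$$T\eta_T(A)=\max_{\deg f<n}\frac{f(0)^2}{T^{-1}\sum_{l<T}f(l/T)^2}\longrightarrow\max_{\deg f<n}\frac{f(0)^2}{\int_0^1f^2}=\sum_{i<n}(2i+1)=n^2,$$
where the last maximum is evaluated in the Legendre basis.

(iii) Put $\alpha=(1-1/c)\,k/(k+1)$. For $0<r<1$, define $A$ on the standard basis by $A\mathbf e_i=r\mathbf e_{i+1}$ for $i<n$ and $A\mathbf e_n=r\sqrt\alpha\,\mathbf e_1$. Let $B=Q_0=I$, $\Sigma=I-AA^\top$ and $\Sigma_0=c\Sigma$.

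Then $W_w=I$ and $\Sigma_T=I+E_T$, with $E_T$ as in the proof of Theorem 1. This matrix is diagonal. As $r\uparrow1$, one entry of $E_T$ tends to
$$(c-1-c\alpha)\alpha^k\ge\frac{c-1}{e(k+1)}(1-1/c)^k>g,$$
where $0^0=1$. So $\lambda_{\max}(\Sigma_T)>1+g$ for $r$ near $1$. Let $x_f$ be a corresponding unit eigenvector and let $\gamma=1/\lambda_{\max}(\Sigma_T)$. Then $u=0$ is feasible in (1), while $(1+g)\gamma<1=\gamma_\infty$. ∎

### B. Exact Rate of Convergence

We now fix the system and assume $\underline\gamma_\infty<\gamma\le\gamma_\infty$. Define
$$y(\nu)=x_o-\sum_{k\ge0}A_o^k(R_\nu)_{os}(A_s^k)^\top S_\infty(\nu)^{-1}x_s,\qquad y=y(\nu_\infty).$$
The vector $y$ is the part of the unit-circle target that remains after the stable part has been treated optimally.

If $y\ne0$, let $j\ge0$ be the largest integer such that $(A_o-\lambda I)^jy_\lambda=y$ has a complex solution $y_\lambda$ for every eigenvalue $\lambda$ of $A_o$. We have $j<n$, since otherwise every spectral component of $y$ would vanish. Set
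$$V_{\lambda,i}=\ker(A_o^\top-\lambda I)\cap\operatorname{Range}(A_o^\top-\lambda I)^i,$$
$$\kappa=\sum_\lambda\sum_{i=j}^{n-1}(2i+1)\Big[\frac{(i+j)!}{j!\,(i-j)!}\Big]^2\max\big\{|y_\lambda^\top g|^2:\ g\in V_{\lambda,i},\ g^*(R_{\nu_\infty})_{oo}\,g\le1\big\},\tag{7}$$
where $\lambda$ runs over the distinct eigenvalues of $A_o$. The choice of $y_\lambda$ does not matter, because $V_{\lambda,i}$ annihilates $\ker(A_o-\lambda I)^j$ for $i\ge j$.

Finally, fix any $\rho<1$ larger than the spectral radii of $A_s$ and $A_u^{-1}$.

**Theorem 2** (*Exact Convergence Rate*). Assume $\underline\gamma_\infty<\gamma\le\gamma_\infty$, and let $\omega=x_s^\top W_w^{-1}W_cW_w^{-1}x_s$. Then $\omega>0$.

If $y\ne0$, then $\kappa>0$ and
$$J_T(\gamma)-J_\infty(\gamma)=\big(1+O(1/T)\big)\times\begin{cases}\nu_\infty\kappa\,T^{-(2j+1)},&\gamma<\gamma_\infty,\\[1mm]\dfrac{\kappa^2}{4\omega}\,T^{-(4j+2)},&\gamma=\gamma_\infty.\end{cases}$$
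If $y=0$, and in particular if $A_o$ is empty, the difference is $O(\rho^{2T})$ for $\gamma<\gamma_\infty$ and $O(\rho^{4T})$ for $\gamma=\gamma_\infty$.

*Proof.* Put $\Delta_T=\psi_T-\psi_\infty$, so that $F_T=F_\infty+\nu\Delta_T$. Since $F_\infty''(0)=-2\omega$, Lemma 1 gives $\omega>0$.

By Lemma 1 and Lemma 3(i) in the Appendix, there is $a>0$ such that, for large $T$, we have $F_T''\le-a$ on $[0,\nu_\infty+1]$ and $F_T'(\nu_\infty+1)<0$. By concavity, $F_T$ attains its maximum in this interval. Taylor's theorem at $\nu_\infty$ gives
$$0\le J_T(\gamma)-J_\infty(\gamma)-\nu_\infty\Delta_T(\nu_\infty)\le\frac{\big[\Delta_T(\nu_\infty)+\nu_\infty\Delta_T'(\nu_\infty)\big]^2}{2a}.\tag{8}$$
If $y=0$, both claims follow from (8) and Lemma 3(ii), since $\nu_\infty=0$ at $\gamma=\gamma_\infty$. If $y\ne0$, Lemma 3(iii) shows that the right side of (8) is $O(T^{-2j-2})$. This proves the claim for $\gamma<\gamma_\infty$.

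It remains to treat $y\ne0$ and $\gamma=\gamma_\infty$. Here $F_T(0)=0$ and $F_T'(0)=\Delta_T(0)>0$ for large $T$. The maximizer lies in $(0,\Delta_T(0)/a]$, an interval of length $O(1/T)$ on which $F_T''=-2\omega+O(1/T)$. Hence
$$J_T(\gamma)=\frac{\Delta_T(0)^2}{4\omega}\big(1+O(1/T)\big),$$
and Lemma 3(iii) completes the proof. ∎

## IV. Numerical Examples

We illustrate the results with two examples that can be solved in closed form.

*Dependence on the target.* Let
$$A=\begin{bmatrix}0&0&0\\0&1&1\\0&0&1\end{bmatrix},\qquad B=Q_0=\Sigma=I,\qquad\Sigma_0=0 .$$
Then $\psi_T(\nu)=\psi_T(0)/(1+\nu)$, so $J_T(\gamma)=(\sqrt{\psi_T(0)}-\sqrt\gamma)^2$ for $\gamma\le\psi_T(0)$. Both targets below have $\gamma_\infty=1$.

| $x_f$ | $\psi_T(0)-1$ | $j$ | $J_T(1/4)-J_\infty(1/4)$ | $J_T(1)$ |
|---|---|---|---|---|
| $(1,0,1)$ | $\dfrac{4T^2-6T+14}{T(T^2+11)}$ | $0$ | $\sim2/T$ | $\sim4/T^2$ |
| $(1,1,0)$ | $\dfrac{12}{T(T^2+11)}$ | $1$ | $\sim6/T^3$ | $\sim36/T^6$ |

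All four rates and constants agree with Theorem 2.

*Failure at the feasibility threshold.* Let $A$ be $r\in(0,1)$ times the planar rotation by $\pi/2$. Take $B=0$, $\Sigma=(1-r^2)I$, $\Sigma_0=\operatorname{diag}(3/2,1/2)$ and $x_f=(1,0)$. Then $\underline\gamma_\infty=\gamma_\infty=1$ and
$$\Sigma_T=I+(-r^2)^T\operatorname{diag}(1/2,-1/2).$$
Thus $J_T(1)$ is $0$ for even $T$ and $+\infty$ for odd $T$, so the exception in Corollary 1 is necessary. For $0<\gamma<1$, the problem is eventually infeasible. The finite limit formula of [1, Theorem 2] therefore needs a feasibility hypothesis. The condition $\gamma>\underline\gamma_\infty$ suffices, and it holds for all $\gamma>0$ when $(A_s,B_s)$ is controllable.

## V. Conclusion

We strengthened the limit theorem for the normalized-error SMEC problem to two-sided bounds at every horizon. The upper bound is governed by a scalar least-squares constant whose worst-case order is $n^2/T$, while the loss in the lower bound is exponentially small uniformly in the dynamics. For a fixed system and $\underline\gamma_\infty<\gamma\le\gamma_\infty$, the polynomial rate is determined by the position of one residual vector in the Jordan structure on the unit circle. Nonzero initial means and state costs are natural next cases.

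## Appendix

The scaling of Jordan chains below is a discrete-time counterpart of [4, Theorem 4.1]. The lemma refines the block separation of [1, Lemma 2].

**Lemma 3** (*Expansion of the Dual Function*). In the setting of Theorem 2, $\Delta_T=\psi_T-\psi_\infty$ has the following properties.

(i) $\Delta_T$, $\Delta_T'$ and $\Delta_T''$ are $O(1/T)$, uniformly on $[0,\nu_\infty+1]$.

(ii) If $y=0$, then $\Delta_T(\nu_\infty)=O(\rho^{2T})$ and $\Delta_T'(\nu_\infty)=O(\rho^T)$.

(iii) If $y\ne0$, then $\kappa>0$, $\Delta_T(\nu_\infty)=\kappa T^{-2j-1}+O(T^{-2j-2})$, and $\Delta_T'(\nu_\infty)=O(T^{-j-1})$.

*Proof.* The estimates in Steps 1–3 are uniform for $\nu\in[0,\nu_\infty+1]$.

*Step 1: the unit-circle block.* Choose a basis of Jordan chains $\xi_{b,0},\xi_{b,1},\dots$ of $A_o^\top$, indexed by $b$. For a chain with eigenvalue $\lambda$, normalize so that
$$A_o^\top\xi_{b,i}=\lambda(\xi_{b,i}+\xi_{b,i-1}),\qquad \xi_{b,i}=0\ \text{ for } i<0 .$$
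Let $Z_T$ have columns $i!\,T^{-i-1/2}\xi_{b,i}$. We have $(A_o^k)^\top\xi_{b,i}=\lambda^k\sum_l\binom kl\xi_{b,i-l}$. Hence column $(b,i)$ of $(A_o^k)^\top Z_T$ is
$$T^{-1/2}\lambda^k\big[(k/T)^i\xi_{b,0}+O(1/T)\big],\qquad 0\le k\le T.\tag{9}$$

Substitute (9) into $Z_T^*(S_T)_{oo}Z_T$. The $\Sigma_0$ term is $O(1/T)$. Entries for distinct eigenvalues are $O(1/T)$ by summation by parts, and entries for equal eigenvalues are Riemann sums. Therefore
$$Z_T^*(S_T)_{oo}Z_T=\Gamma+O(1/T).$$
Here $\Gamma\succ0$ is block diagonal over $\lambda$. Its blocks are the Gram matrices of the linearly independent functions $t^i\xi_{b,0}$ for the inner product $\int_0^1f^*(R_\nu)_{oo}\,g\,dt$.

*Step 2: coupling between blocks.* Let
$$D_T=\operatorname{diag}\big(I,Z_T,(A_u^{-T})^\top\big),\qquad M_T=D_T^*S_TD_T .$$
For some $0<\rho_1<\rho$ and all $0\le k\le T$, the three blocks of $(A^k)^\top D_T$ have norms $O(\rho_1^k)$, $O(T^{-1/2})$ and $O(\rho_1^{T-k})$. Summing over $k$ gives
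$$(M_T)_{ss}=S_\infty+O(\rho^{2T}),\qquad (M_T)_{us}=O(\rho^T),\qquad (M_T)_{os},\,(M_T)_{ou}=O(T^{-1/2}).$$
The block $(M_T)_{uu}$ is bounded and dominates $A_u^{-1}\Sigma_{uu}(A_u^{-1})^\top\succ0$. Thus $M_T$ and $M_T^{-1}$ are bounded for large $T$, and the Schur complement formula gives
$$(M_T^{-1})_{oo}=\Gamma^{-1}+O(1/T).\tag{10}$$

*Step 3: completing the square.* Put $\zeta=(S_\infty^{-1}x_s,0,0)$ and $r_T=D_T^*(x_f-S_T\zeta)$. Then
$$\Delta_T=r_T^*M_T^{-1}r_T+\zeta_s^\top\big[S_\infty-(S_T)_{ss}\big]\zeta_s=r_T^*M_T^{-1}r_T+O(\rho^{2T}).\tag{11}$$
The three blocks of $r_T$ are
$$[S_\infty-(S_T)_{ss}]\zeta_s,\qquad Z_T^*[x_o-(S_T)_{os}\zeta_s],\qquad A_u^{-T}x_u-(M_T)_{us}\zeta_s .$$
Since $A_o^k$ grows at most polynomially, it follows that
$$r_T=\big(0,\ Z_T^*y(\nu),\ 0\big)+O(\rho^T).\tag{12}$$

The matrices in these remainders are affine in $\nu$, and $\zeta$ is smooth and independent of $T$. Hence the remainder bounds in (11) and (12) also hold after one or two derivatives in $\nu$. Likewise, $M_T'$ is bounded and $M_T''=0$.

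Since $\|Z_T\|=O(T^{-1/2})$, the vectors $r_T,r_T',r_T''$ are $O(T^{-1/2})$. This proves (i), and also
$$\Delta_T'=O\big(T^{-1/2}|r_T|+\rho^{2T}\big).\tag{13}$$
If $y=0$, then $r_T(\nu_\infty)=O(\rho^T)$, and (ii) follows.

*Step 4: the leading constant.* Let $y\ne0$ and $\nu=\nu_\infty$. We have $y^\top\xi_{b,i}=\lambda^jy_\lambda^\top\xi_{b,i-j}$. Hence
$$y^\top Z_T=T^{-j-1/2}\big(\ell+O(1/T)\big),$$
where entry $(b,i)$ of the row vector $\ell$ is the value of the functional $f\mapsto\lambda^jy_\lambda^\top f^{(j)}(0)$ at $f(t)=t^i\xi_{b,0}$. By (10)–(13),
$$\Delta_T=T^{-2j-1}\big(\ell\,\Gamma^{-1}\ell^*+O(1/T)\big),\qquad\Delta_T'=O(T^{-j-1}).$$
The number $\ell\,\Gamma^{-1}\ell^*$ is the sum over $\lambda$ of the squared norms of these functionals.

For a fixed $\lambda$, the vectors $\xi_{b,0}$ of the chains longer than $i$ span $V_{\lambda,i}$, and these spaces decrease with $i$. The functions $t^i\xi_{b,0}$ therefore span the orthogonal direct sum $\bigoplus_i\mathcal L_i(t)V_{\lambda,i}$, where $\mathcal L_i$ are the orthonormal Legendre polynomials on $[0,1]$. Their explicit coefficients give $\mathcal L_i^{(j)}(0)=0$ for $i<j$, and
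$$|\mathcal L_i^{(j)}(0)|=\sqrt{2i+1}\,\frac{(i+j)!}{j!\,(i-j)!}\qquad(i\ge j).$$
Adding the squared norms over the summands gives $\ell\,\Gamma^{-1}\ell^*=\kappa$, as defined in (7).

Finally, suppose $\kappa=0$. Then each $y_\lambda$ annihilates $V_{\lambda,j}$, and so lies in $\operatorname{Range}(A_o-\lambda I)+\ker(A_o-\lambda I)^j$. This puts $y$ in $\operatorname{Range}(A_o-\lambda I)^{j+1}$ for every $\lambda$, contradicting the maximality of $j$. ∎
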